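\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\fr}{Fr\'echet}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hP}{\widehat{P}}
\newcommand{\Zc}{\mathring{Z}}
\newcommand{\Zt}{\widetilde{Z}}
\newcommand{\off}{\mathrm{off}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{How many networks does the renormalized resistance mean\\ need to capture their topology?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The \fr{} mean for the effective resistance distance has been proposed as a way to average
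networks without losing their communities. Because resistances between components are
infinite, this distance is extended to all networks by replacing $R$ with $R/(1+R)$. Meyer
(2024) asserts that his recovery theorem for the stochastic block model carries over to
this extension.

We determine how far it does. For $N$ networks with $n$ vertices and mean degree $d$, where
$N$ and $d$ are powers of $n$, we decide whether the sample \fr{} mean has the correct edge
densities for all but the critical exponents. Above $d=n^{1/3}$ it does for every $N$.
Below this degree it does for all $N$ beyond $n^2/d^4$, and this exponent cannot be lowered.

With fewer networks the mean can have a bottleneck that none of them has, or equal densities
within and across the communities. For $d$ between $n^{1/5}$ and $n^{1/3}$, as the sample
grows, the mean is wrong, then right, then wrong again, and finally right.

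\medskip
\noindent Keywords: \fr{} mean; effective resistance; stochastic block model; sample complexity
\end{abstract}

\section{Introduction}

The \fr{} mean of a sample of networks minimizes the sum of the squared distances to the
sample. What it retains of the sample depends on the distance. Meyer \cite{meyer24} compares
two distances on the two-community stochastic block model. He finds that the Hamming mean of
sparse networks is empty, while the mean for the effective resistance distance approaches
the expected adjacency matrix as the number of vertices grows. The second result
\cite[Theorem~2]{meyer24} places no condition on the number of networks.

The resistance distance is not defined on the whole probability space, since a network may
be disconnected. Section~2.3 of \cite{meyer24} states that the results extend to disconnected
networks by the method of Monnig and Meyer \cite{monnig18}, which replaces each resistance
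$R$ with the \emph{renormalized} resistance $R/(1+R)$. On well-connected networks this looks
harmless. If the mean degree $d$ is large, all resistances are close to $2/d$, and
renormalization multiplies all distances between such networks by $1+O(1/d)$.

We show that it can nevertheless change the mean completely, even when every network in the
sample is an expander. We also find the degrees and sample sizes for which this happens.

\subsection{Relation to existing work}

{\bfseries \fr{} means of random networks.} The closest work is \cite{meyer24}. The Hamming
mean of inhomogeneous random graphs is computed in \cite{meyer22}. Feng, Tang and Hu
\cite{feng26} show that the population means of an Erd\H{o}s--R\'enyi graph, for the
Frobenius distance between Laplacians, are nearly regular graphs. A spectral barycenter for
networks with communities is constructed in \cite{meyer25}. We know of no analysis of the
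mean for the renormalized resistance distance, and of no lower bound on the sample size that
it requires.

\medskip
\noindent{\bfseries Resistances in large networks.} Von Luxburg, Radl and Hein
\cite{luxburg14} show that $R_{ij}$ is close to $1/d_i+1/d_j$ in well-connected graphs, where
$d_i$ is the degree of $i$. Our lower bounds come from the effect of a nonlinear function on
this leading term. Wills and Meyer \cite{wills17} use renormalized resistances to detect
changes in a growing block model. Hoskins et al.\ \cite{hoskins18} study the problem of
fitting a network to prescribed resistances. The \fr{} mean solves a nonconvex problem of
this kind, and our results concern its global minimizers.

\medskip
\noindent{\bfseries Tools.} We use Kron reduction \cite{dorfler13}, an inequality of Rudelson
and Vershynin from compressed sensing \cite{rudelson08}, and Zaitsev's Gaussian approximation
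\cite{zaitsev87}. One of the means that we find is a high-dimensional random geometric graph.
We bound its spectrum by the trace method, which is applied to the spherical model in
\cite{liu23}.

\subsection{Content of the paper: our main contributions}

{\bfseries A sharp lower bound on the sample size.} Let $d=n^\delta$. If $\delta>1/3$, the mean
of $N$ networks has the correct edge densities for every polynomial $N$. If $\delta<1/3$, it
has them when $N\ge n^{2+\varepsilon}/d^4$, and does not when $N=n^{2-\varepsilon}/d^4$, for
every small $\varepsilon>0$. In contrast, any one network in the sample already has the
correct densities.

\medskip
\noindent{\bfseries A description of the mean in each phase.} There are two different ways to
fail, and success is not monotone in $N$. For $d=n^{1/4}$ and $N=n^{\nu+o(1)}\ge2$, our
theorem reads as follows.

\begin{center}
\begin{tabular}{ll}
\toprule
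Sample size exponent & Every sample \fr{} mean\\
\midrule
$0\le\nu<1/4$ & has two macroscopic sets of vertices that are almost disconnected\\
$1/4<\nu<1/2$ & is close to the sample mean adjacency matrix\\
$1/2<\nu<1$ & has the same density within and across the communities\\
$\nu>1$ & is close to the sample mean adjacency matrix\\
\bottomrule
\end{tabular}
\end{center}

\subsection{Outline of the paper}

Section~\ref{model} defines the model and the distance. Section~\ref{results} states the
theorem and derives it from a sequence of lemmata. Section~\ref{discussion} discusses its
scope. The proofs of the more technical lemmata are in Section~\ref{proofs}.

\section{Network ensemble and distances}\label{model}

\subsection{The network ensemble}

A network is a symmetric nonnegative matrix $W$ with zero diagonal. Its Laplacian is
$L(W)=\diag(W\one)-W$. Let $\cW$ be the set of networks on $[n]$ with weights in $[0,1]$.

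Let $n$ be even, let $\sigma\in\{\pm1\}^n$ have sum zero, and fix $\theta\in(0,1)$. With
$J=\one\one^T$, put
\[
P=\frac dn\,(J+\theta\sigma\sigma^T).
\]
Its entries are $p=(1+\theta)d/n$ within the two communities and $q=(1-\theta)d/n$ across
them. The sample consists of independent unweighted networks $A^{(1)},\dots,A^{(N)}$. In each,
the edges $\{i,j\}$ are present independently with probabilities $P_{ij}$. Throughout,
$n\to\infty$ and
\[
d=n^{\delta+o(1)},\qquad N=n^{\nu+o(1)},\qquad N\ge2,
\]
with fixed $\delta\in(0,1)$ and $\nu\ge0$. Bounded samples correspond to $\nu=0$. We write
$\hP=N^{-1}\sum_kA^{(k)}$. From the degrees $d_i^{(k)}$ we form
\begin{equation}\label{gdef}
\xi_i^{(k)}=\frac{d_i^{(k)}-\E d_i^{(k)}}{\sqrt d},\qquad
g_{ij}=\frac1{\sqrt N}\sum_{k=1}^N\xi_i^{(k)}\xi_j^{(k)} .
\end{equation}

\subsection{The renormalized resistance distance between networks}

The effective conductance between disjoint sets $S,S'$ is the minimum of the energy
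$u^TL(W)u$ over vectors $u$ equal to $1$ on $S$ and to $0$ on $S'$. It is at least the total
weight $\one_S^TW\one_{S'}$ between the sets. The effective resistance $R_{ij}(W)\in(0,\infty]$
is the inverse of the effective conductance between $\{i\}$ and $\{j\}$. It satisfies the
triangle inequality. In a connected network,
$R_{ij}=L^\dagger_{ii}+L^\dagger_{jj}-2L^\dagger_{ij}$, where $L^\dagger$ is the pseudoinverse
of $L(W)$.

\begin{definition}[{\cite[Definition 6]{monnig18}}]
Let $\widehat R_{ij}=R_{ij}/(1+R_{ij})$, with $\widehat R_{ij}=1$ if $R_{ij}=\infty$. The
renormalized resistance distance is
\[
\widehat d_{\rm rp}(W,W')=\Big(\sum_{i\ne j}\big(\widehat R_{ij}(W)-\widehat R_{ij}(W')\big)^2\Big)^{1/2}.
\]
\end{definition}

We will use Kron reduction \cite{dorfler13}. If $U$ lies in one component of a network, the
Schur complement onto $U$ of the Laplacian of that component is the Laplacian of a connected
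network on $U$. The energy of $u$ in the reduced network is the least energy of an extension
of $u$ in the original one. In particular, resistances within $U$ are preserved.

\subsection{Notation}

For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ are the operator, Frobenius and
entrywise $\ell_1$ norms, and $\ip\cdot\cdot$ is the Frobenius inner product. We obtain
$B_\off$ from $B$ by setting the diagonal to zero. Matrices indexed by $U\subset[n]$ are
extended by zero. We write $\Pi_U$ for the orthogonal projection onto the vectors supported
on $U$ with sum zero, and $\Pi=I-J/n$. For a connected network $M$ on $U$, put
\[
\Theta[M]=L(M)^\dagger-\Pi_U .
\]
The positive constants $c,C$ depend only on $\delta,\nu,\theta$ and may change from line to
line. We write $F\prec G$, or $F=O_\prec(G)$, if $|F|\le n^{o(1)}G$ uniformly in all indices.
Bounds on random quantities hold with high probability, that is, with probability tending to
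one. By Markov's inequality, $F\prec\E F$ for any single random variable $F\ge0$.

\section{Main Results}\label{results}

\subsection{The sample \fr{} mean}

\begin{definition}
A sample \fr{} mean is a minimizer over $W\in\cW$ of
$N^{-1}\sum_{k}\widehat d_{\rm rp}(W,A^{(k)})^2$.
\end{definition}

Minimizers exist because $\cW$ is compact and $\widehat R$ is continuous. We allow weights
because the mean identified in \cite[Theorem~2]{meyer24} is the weighted matrix $P$. We say
that $W$ \emph{captures the topology} if
\[
\max_{S,S'\subset[n]}\big|\one_S^T(W-P)\one_{S'}\big|=o(nd).
\]
This weak requirement only asks for the correct edge density between macroscopic sets. The
outcome is decided by the largest of three numbers $\alpha,\beta,\kappa^2$, where
\begin{equation}\label{scales}
\alpha=1+\frac n{dN},\qquad \beta=\frac n{d^2\sqrt N},\qquad \kappa=\frac n{d^2N}.
\end{equation}

\begin{theorem}\label{main}
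With high probability, every sample \fr{} mean $W$ has the following properties.
\begin{enumerate}
\item[(i)] \emph{Recovery.} If $1-3\delta<\nu<2\delta$, or if $\nu>2-4\delta$, then
\[
\|W-\hP\|_1\le n^{1-c}d,
\]
and $W$ captures the topology.

\item[(ii)] \emph{Loss of the communities.} Suppose
$\max\{2\delta,(2-4\delta)/3\}<\nu<2-4\delta$. Define $h$ by $\E(\zeta-h)_+=1/\beta$, where
$\zeta$ is standard normal. Then
\[
\sum_{i\ne j}\Big|W_{ij}-\frac{(g_{ij}-h)_+}{d\sqrt N}\Big|\le n^{1-c}d,
\qquad
\max_{S,S'}\Big|\one_S^TW\one_{S'}-\frac{p+q}2|S||S'|\Big|\le n^{1-c}d .
\]

\item[(iii)] \emph{A spurious bottleneck.} If $\nu<\min\{1-3\delta,(2-4\delta)/3\}$, there are
disjoint sets $S,S'$, each of at least $cn$ vertices, whose effective conductance in $W$ is
at most $Cd^3N=o(n)$. Every network in the sample has at least $cnd$ edges between $S$ and
$S'$.
\end{enumerate}
In cases (ii) and (iii), $W$ does not capture the topology.
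\end{theorem}

Comparing exponents shows that (i), (ii) and (iii) are the cases in which $\alpha$, $\beta$
and $\kappa^2$, respectively, exceeds the other two by a factor $n^c$. Only ties are omitted.

\begin{corollary}
If $\delta>1/3$, the mean captures the topology for every $\nu\ge0$. If $\delta<1/3$, it fails
to do so for every bounded $N\ge2$, and the least $\nu_0$ such that it succeeds for all
$\nu>\nu_0$ is $\nu_0=2-4\delta$.
\end{corollary}

\begin{proof}
If $\delta>1/3$, the two ranges in (i) cover $[0,\infty)$. If $\delta<1/3$, then $\nu=0$ falls
under (iii), and the range in (ii) is a nonempty interval that ends at $2-4\delta$.
\end{proof}

\begin{remark}
Here is the idea of the proof. In the expansion $\widehat R=R-R^2+\cdots$, the square of
$1/d_i+1/d_j$ contains a product of degree fluctuations. The averaged data therefore contain
a noise term proportional to $g_{ij}$, which cannot be fitted by adjusting degrees. In
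suitable units, and up to logarithms, a network gains $\alpha$ by reproducing the sampled
edges. It gains $\beta$ by placing its edges where $g_{ij}$ is largest. It gains $\kappa^2$
by opening a bottleneck aligned with a leading eigenvector of the noise. The main task is to
show that no network does better than the best of these three.
\end{remark}

\subsection{The \fr{} function up to a small residual}

Put $\Lambda=\max\{\alpha,\beta,\kappa^2\}$ and $\eta=\beta/n=1/(d^2\sqrt N)$. Note that
$\Lambda\ge1$ and $\kappa\le\alpha/d$. A matrix is \emph{small} if its Frobenius norm is
$O(n^{-c}\sqrt\Lambda)$, and $B\approx B'$ means that $B-B'$ is small. A number is
\emph{negligible} if it is $O(n^{-c}\Lambda)$.

We rescale by setting
\[
\psi(r)=\frac r{1+r/d},\qquad r_{ij}=dR_{ij}(W),\qquad s_{ij}=\psi(r_{ij})=d\widehat R_{ij}(W).
\]
Let $\bar s_{ij}$ be the average of $s_{ij}$ over the sample. The sample \fr{} means are the
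minimizers of $\sum_{i\ne j}(s_{ij}-\bar s_{ij})^2$. Our first lemma separates $\bar s$ into a
part explained by one parameter per vertex, a noise, and the signal
\[
K=\frac\theta{1-\theta}\frac{\sigma\sigma^T}n+\bar\Delta,\qquad
\text{where}\quad\bar\Delta=\frac{L(P)-L(\hP)}d .
\]

\begin{lemma}\label{data}
There are random numbers $t_0,t_1,\dots,t_n$, a random vector $x\perp\one$, and a random
positive semidefinite matrix $Z$ with $Z\one=0$, for which the following hold with high
probability. Put
\[
\Zc=Z-\E Z,\qquad \Zt=\Zc-xx^T/d,\qquad D=\diag(t_i-t_0).
\]
\begin{enumerate}
\item[(a)] Define $Y$, with zero diagonal, by $\bar s_{ij}=\psi(t_i+t_j)-2Y_{ij}$ for $i\neq j$.
Then $Y\approx(K+\Zt)_\off$ and $Y_{ij}\prec d^{-1/2}$.
\item[(b)] We have $t_0-1\prec1/d$ and $|t_i-t_0|+|x_i|\prec(dN)^{-1/2}$. Moreover,
\[
\|A^{(k)}-P\|\prec\sqrt d,\quad \|\bar\Delta\|\prec d^{-1/2},\quad \|K\|_F^2\prec\alpha,\quad
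K_\off+D\approx K\approx\Theta[\hP/d].
\]
\item[(c)] We have $\|\E Z\|\le Cd^{-2}$ and $\Zc_{ij}\prec\eta$. If $\beta\ge1$, then
$\Zc_{ij}-\eta g_{ij}\prec\eta d^{-1/2}$ for $i\ne j$.
\item[(d)] For every vector $v\neq0$,
\[
v^TZv\le\frac{\|v\|_2^2}d+\frac{C\kappa}n\|v\|_1^2\log\frac{en\|v\|_2^2}{\|v\|_1^2}.
\]
In particular, $\|Z\|\le1/d+C\kappa$.
\item[(e)] There are a constant $c_1>0$ and a vector $v\in\{\pm1\}^n$ with $v\perp\one$ such
that $v^T(Z-xx^T/d)v\ge c_1\kappa n$.
\end{enumerate}
\end{lemma}

The proof is in Section~\ref{proofdata}. We work on this event from now on. It implies
\begin{equation}\label{easy}
\|D\|_F^2\prec\alpha,\qquad \|x\|_2^2/d\prec\kappa,\qquad \Zt_{ij}\prec\eta,\qquad
\|\Zt\|\prec\sqrt\Lambda .
\end{equation}

The Frobenius norm of the noise can be much larger than $\sqrt\Lambda$, so the
Cauchy--Schwarz inequality does not control its effect. The next lemma, proved in
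Section~\ref{proofgreen}, limits how much of the noise a network with nonnegative weights
can fit.

\begin{lemma}\label{green}
Let $M$ be any connected network on $U\subset[n]$, and put $\Theta=\Theta[M]$ and
$b=\|\Theta\|_F$. For every $T>0$,
\begin{equation}\label{greenT}
|\ip\Theta\Zc|\le n^{o(1)}\beta+\frac{Cb^2}d
+C\kappa\Big[\log(e+b)+T\log\Big(e+\frac bT\Big)\Big]
+b^2\max_{(\mu,u)}\mu e^{-2T\mu}u^TZu .
\end{equation}
The maximum is over the positive eigenvalues $\mu$ of $L(M)$ and their unit eigenvectors $u$.
In particular,
\begin{equation}\label{greenb}
|\ip\Theta\Zc|\le n^{o(1)}\beta+C\kappa(1+b)+C(1+b^2)/d .
\end{equation}
\end{lemma}

Put $s^0_{ij}=\psi(t_i+t_j)$. Since $s-\bar s=s-s^0+2Y$, the sample \fr{} means are the
minimizers of
\[
\cE(W)=\sum_{i\ne j}\Big[\tfrac14(s_{ij}-s^0_{ij})^2+(s_{ij}-s^0_{ij})Y_{ij}\Big].
\]
Let $\cE_U(W)$ be the same sum restricted to $i,j\in U$.

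\begin{lemma}\label{expand}
Let $W\in\cW$, and let $U$ satisfy $|U^c|\prec n/\sqrt d$ and $r_{ij}\le8$ for $i,j\in U$. Let
$M$ be the Kron reduction of $t_0W/d$ onto $U$, and put $\Theta=\Theta[M]$. Set
$X_{ij}=(t_i+t_j-r_{ij})/2$ for distinct $i,j\in U$, and $X_{ij}=0$ otherwise. Then
\begin{gather}
t_0\Theta=\Pi_U(X+D)\Pi_U,\label{XTheta}\\
|\ip XK|+|\ip X\Zt|\le n^{o(1)}\big(\Lambda+\sqrt\Lambda\,\|X\|_F\big)+n^{-c}\|X\|_F^2 .\label{linear}
\end{gather}
Up to errors $O(n^{-c}(\Lambda+\|X\|_F^2))$, we have
\begin{equation}\label{quadratic}
\cE_U(W)=\|X\|_F^2-2\ip X{K+\Zt}\qquad\text{and}\qquad\ip X\Zt=\ip\Theta\Zt .
\end{equation}
\end{lemma}

\begin{proof}
The resistances of $M$ are $r_{ij}/t_0$, so $t_0L(M)^\dagger=-\frac12\Pi_U(r_{ij})_{i,j\in U}\Pi_U$,
where $r_{ii}=0$. This equals $\Pi_U(X+\diag(t_i))\Pi_U$, which gives (\ref{XTheta}). Hence
$\|\Theta\|_F\le2\|X\|_F+O_\prec(\sqrt\alpha)$.

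The restriction of $\Zt$ to $U\times U$ differs from $\Pi_U\Zt\Pi_U$ by a matrix of Frobenius
norm at most $3\|\Zt\one_U\|_2/\sqrt{|U|}$. This is $O_\prec(d^{-1/4}\sqrt\Lambda)$, because
$\Zt\one_U=-\Zt\one_{U^c}$. Also $\ip D{\Pi_U\Zt\Pi_U}\prec n\eta/\sqrt d\le\Lambda/\sqrt d$.
Thus $\ip X\Zt=t_0\ip\Theta\Zt$ within the stated error. By (\ref{easy}) and (\ref{greenb}),
$|\ip\Theta\Zt|$ is bounded by the right side of (\ref{linear}). So is $|\ip XK|$, by
Cauchy--Schwarz. This proves (\ref{linear}) and the second identity in (\ref{quadratic}).

On bounded intervals $\psi'=1+O(1/d)$ and $\psi''=O(1/d)$. Taylor's formula gives
\[
\cE_U(W)=(1+O(1/d))\|X\|_F^2-2\sum_{i,j}\psi'(t_i+t_j)X_{ij}Y_{ij}.
\]
We have $\psi'(t_i+t_j)-\psi'(2t_0)\prec d^{-3/2}N^{-1/2}$ and
$\|Y\|_F\prec\sqrt\Lambda+\beta$. Since $\beta/\sqrt N=\kappa\le\sqrt\Lambda$, the matrix
$(\psi'(t_i+t_j)Y_{ij})$ differs from $\psi'(2t_0)(K+\Zt)_\off$ by a small matrix. Finally,
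(\ref{linear}) allows us to replace $\psi'(2t_0)$ by $1$.
\end{proof}

To bound the minimum from above we need trial networks that match the $t_i$ exactly. We
obtain them by adding a resistor in series at each vertex.

\begin{lemma}\label{trial}
Let $M_*$ be a connected network on $[n]$ with weights at most $1/(2d)$ and row sums at most
$2$. Put $\Theta_*=\Theta[M_*]$ and $X_*=(\Theta_*)_\off$. If
$\max_i|(\Theta_*)_{ii}|=O(n^{-c})$ and $\|X_*\|_F^2\prec\Lambda$, then
\[
\min_{\cW}\cE\le\|X_*\|_F^2-2\ip{X_*}{K+\Zt}+O(n^{-c}\Lambda).
\]
Moreover, $\min_\cW\cE\le0$.
\end{lemma}

\begin{proof}
Choose $\varepsilon=n^{-c}$ so that all $|t_i-1|$ and $|(\Theta_*)_{ii}|$ are at most
$\varepsilon/4$. Put $\lambda=1-\varepsilon$ and
$\rho_i=t_i-\lambda(1+(\Theta_*)_{ii})\in(0,2\varepsilon]$. Join each vertex $i$ of
$M_*/\lambda$ to a new terminal by a resistor of resistance $\rho_i$, and take the Kron
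reduction onto the terminals. Its resistances are
\[
\rho_i+\rho_j+\lambda\big(2+(\Theta_*)_{ii}+(\Theta_*)_{jj}-2(\Theta_*)_{ij}\big)
=t_i+t_j-2\lambda(\Theta_*)_{ij}.
\]
They are at most $8$, because $\Pi+\Theta_*$ is positive semidefinite with diagonal $1+o(1)$.

With $L=L(M_*)/\lambda$ and $\rho=\diag(\rho_i)$, the reduced Laplacian is
$L(I+\rho L)^{-1}=\sum_{m\ge0}L(-\rho L)^m$. Each product contributing to an off-diagonal
entry of the $m$th term uses an off-diagonal entry of one of the $m+1$ factors $L$. The rows
and columns of $L$ have bounded $\ell_1$ norm, so this entry is at most
$(m+1)(C\varepsilon)^m/(2\lambda d)$ in absolute value. The reduced weights are therefore at
most $1/d$. Multiplying them by $d$ gives a network in $\cW$ with $U=[n]$ and $X=\lambda X_*$.
Now apply (\ref{linear}) and (\ref{quadratic}). The choice $M_*=(J/n)_\off$ gives $s=s^0$,
and hence $\cE=0$.
\end{proof}

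Call a connected network $M$ on $[n]$ \emph{tame} if $M_{ij}\le2/d$ and
$\Theta[M]_{ii}\ge-1/3$ for all $i,j$, and $\|\Theta[M]\|_F^2\prec\Lambda$.

\begin{lemma}\label{apriori}
Every sample \fr{} mean $W$ admits a set $U$ as in Lemma~\ref{expand} with
\[
\cE(W)\ge\cE_U(W),\qquad\|X\|_F^2+\|\Theta\|_F^2\prec\Lambda .
\]
If $\Lambda\prec n/d$, then $U=[n]$ and $M=t_0W/d$ is tame.
\end{lemma}

\begin{proof}
Let $U$ be the set of $i$ with $\sum_{j\ne i}(s_{ij}-s^0_{ij})^2\le n/\sqrt d$. Since
$\cE(W)\le0$, we have $\|(s-s^0)_\off\|_F\le4\|Y\|_F\prec n/\sqrt d$. Hence
$|U^c|\prec n/\sqrt d$. If $i\in U$, then $r_{il}\le4$ for all but $o(n)$ vertices $l$. The
triangle inequality gives $r_{ij}\le8$ on $U$.

Let $\Sigma$ be the sum of $(s_{ij}-s^0_{ij})^2$ over the ordered pairs that meet $U^c$. Then
$\Sigma\ge n|U^c|/\sqrt d$. The linear terms of $\cE$ on these pairs total at most
$(2n|U^c|\Sigma)^{1/2}\max|Y_{ij}|\prec d^{-1/4}\Sigma$ in absolute value. Therefore
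\[
0\ge\cE(W)\ge\cE_U(W)+\frac{n|U^c|}{8\sqrt d}.
\]
By (\ref{linear}) and (\ref{quadratic}), this forces $\|X\|_F^2\prec\Lambda$ and
$|U^c|\prec\Lambda\sqrt d/n$. The bound on $\Theta$ follows from (\ref{XTheta}). If
$\Lambda\prec n/d$, then $|U^c|<1$. In that case, since $X$ has zero diagonal,
(\ref{XTheta}) gives $|\Theta_{ii}|\le C(\|X\|_F/\sqrt n+\|D\|)=o(1)$.
\end{proof}

The last general lemma, proved in Section~\ref{prooftame}, takes us from resistances back to
weights. Its hypothesis $\Lambda\prec n/d$ holds in cases (i) and (ii).

\begin{lemma}\label{tame}
Suppose $\Lambda\prec n/d$. Let $M$ be tame, and put $L=L(M)$ and $\Theta=\Theta[M]$.
\begin{enumerate}
\item[(a)] The matrix $V=\Theta-(\Pi-L)$ is positive semidefinite, and
\[
\tr V\prec\Lambda,\qquad\ip V\Zc\prec\kappa\sqrt\Lambda+\Lambda/d,\qquad
\sum_i|L_{ii}-1|\prec n/\sqrt d .
\]
\item[(b)] Let $M_*$ be a connected network on $[n]$ with row sums at most $2$ and
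$\Theta[M_*]\approx\Theta$. Suppose that a set $\Omega$ of $O_\prec(n^2/\Lambda)$ pairs carries
all but $O(n^{1-c})$ of the weight of $M_*$. Then $\|M-M_*\|_1=O(n^{1-c})$.
\end{enumerate}
\end{lemma}

\subsection{The sample \fr{} mean when the signal dominates}

\begin{proof}[Proof of Theorem~\ref{main}(i)]
Here $\Lambda=\alpha$, and $\beta$ and $\kappa^2$ are negligible. By (\ref{easy}),
(\ref{greenb}) and (\ref{quadratic}), $\ip X\Zt$ is negligible for every network with
$U=[n]$ and $\|X\|_F^2\prec\Lambda$. For such networks,
\begin{equation}\label{casei}
\cE(W)=\|X-K_\off\|_F^2-\|K_\off\|_F^2+O(n^{-c}\Lambda).
\end{equation}

We apply the construction of Lemma~\ref{trial} to $M_*=\min(\hP,1/2)/d$, with the minimum
taken entrywise, and check that $X_*\approx K_\off$. If $\nu>0$, then
$\hP_{ij}\prec p+1/N$. So $M_*=\hP/d$, and the claim follows from Lemma~\ref{data}(b).

If $\nu=0$, let $F=L(\hP/d-M_*)$. A weight is truncated only if the edge occurs at least
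twice in the sample. This happens independently over pairs, with probability at most
$N^2p^2\prec p^2$. A Chernoff bound on the degrees gives $\|F\|\prec p+1/d$, and the second
moment gives $\|F-\E F\|_F\prec1$. By symmetry, $\E F=a\Pi+a'\sigma\sigma^T/n$ with
$a,a'\prec p$. So $L(M_*)$ differs from $(1-a)\Pi-\bar\Delta$ by $O_\prec(1)$ in Frobenius
norm, and both have spectrum bounded below on $\one^\perp$. Since $\alpha\ge n^c$, inversion
gives $L(M_*)^\dagger\approx(1-a)^{-1}\Pi+\bar\Delta$. Thus
$X_*\approx\bar\Delta_\off\approx K_\off$.

In both cases $\|L(M_*)-L(P)/d\|=O(n^{-c})$, so $(\Theta_*)_{ii}=O(n^{-c})$ and the
construction applies. Comparing its output with a mean $W$ in (\ref{casei}) shows that $W$
also has $X\approx K_\off$. By (\ref{XTheta}) and Lemma~\ref{data}(b),
$\Theta\approx K\approx\Theta[\hP/d]$. The support of $\hP$ has size
$O_\prec(\min\{n^2,ndN\})=O_\prec(n^2/\alpha)$. Lemma~\ref{tame}(b) gives
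$\|t_0W-\hP\|_1=O(n^{1-c}d)$, and we may drop $t_0=1+O_\prec(1/d)$. Finally, $W$ captures the
topology because $\|\hP-P\|\prec\sqrt d$.
\end{proof}

\subsection{The sample \fr{} mean when the noise dominates}

In cases (ii) and (iii), $\alpha$ is negligible, so $K$ and $D$ are small. For a mean $W$,
(\ref{XTheta}) then gives $\|X\|_F^2\ge\|\Theta\|_F^2-O(n^{-c}\Lambda)$. Also
$\Theta\succeq-I$, so $x^T\Theta x/d\ge-n^{o(1)}\kappa$. Lemmata~\ref{expand}
and~\ref{apriori} yield
\begin{equation}\label{lower}
\cE(W)\ge\|\Theta\|_F^2-2\ip\Theta\Zc-O(n^{-c}\Lambda).
\end{equation}

For case (ii), define the network $H$ by $H_{ij}=\eta(g_{ij}-h)_+$ for $i\ne j$. The following
lemma is proved in Section~\ref{proofgeom}.

\begin{lemma}\label{geom}
In case (ii), $0<h\le\sqrt{2\log n}$. With high probability, $H_{ij}\prec\eta$, the support of
$H$ has size $O_\prec(n^2/\beta)$, and $\|H-J/n\|\le n^{-c}$.
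\end{lemma}

\begin{proof}[Proof of Theorem~\ref{main}(ii)]
Here $\Lambda=\beta=n\eta$. By Lemma~\ref{geom}, $\|H\|_1=n+O(n^{1-c})$ and
$\|H\|_F^2\prec\beta$.

We first bound $\cE(W)$ from below. The network $M=t_0W/d$ is tame. Write
\[
\Theta=M+\diag(1-L_{ii})-J/n+V
\]
as in Lemma~\ref{tame}(a). That lemma and $\Zc\one=0$ show that
$\ip\Theta\Zc-\ip M\Zc$ is negligible, and that $\|M\|_1=n+O(n^{1-c})$. The difference
$\ip\Theta H-\ip MH$ is also negligible. Indeed, $H$ has zero diagonal, $\ip{J/n}H=O(1)$, and
$V\one=0$ gives $|\ip VH|\le\|H-J/n\|\tr V$. By Lemma~\ref{data}(c),
$\Zc_{ij}\le\eta h+H_{ij}+n^{-c}\eta$ for $i\ne j$. Since $M$ is nonnegative, we obtain
\[
\ip\Theta\Zc\le\beta h+\ip\Theta H+O(n^{-c}\beta).
\]
Substituting into (\ref{lower}) gives
\begin{equation}\label{caseii}
\cE(W)\ge\|\Theta-H\|_F^2-\|H\|_F^2-2\beta h-O(n^{-c}\beta).
\end{equation}

For the upper bound we round $H$ to a doubly stochastic matrix, in the manner of
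\cite{altschuler17}. Choose $\varepsilon=n^{-c}$ with $\varepsilon^2\ge\max\{\|H-J/n\|,d/n\}$.
At most $\varepsilon^2n$ rows of $H$ have sum above $1+\varepsilon$. Set those rows and
columns to zero and divide by $1+2\varepsilon$. The result $H'$ satisfies $H'\le H$ entrywise
and $\|H'-J/n\|\le C\varepsilon$. The vector $w=\one-H'\one$ has entries in
$[\varepsilon/2,1]$, and $\|w\|_2\le C\varepsilon\sqrt n$. Thus
\[
H''=H'+ww^T/\|w\|_1
\]
is doubly stochastic. The added term has Frobenius norm $O(\varepsilon)$, total weight
$O(\varepsilon n)$, and entries at most $2/(\varepsilon n)=o(1/d)$. Also
$\|H-H'\|_1=O(\varepsilon n)$, so $\|H-H'\|_F^2\prec\varepsilon\beta$.

Put $M_*=H''_\off$ and $G=H''-J/n$. Then $L(M_*)=\Pi-G$ and $\|G\|\le C\varepsilon$. Hence
\[
\Theta_*=G+G^2(I-G)^{-1}\approx G\approx H,\qquad\|\Theta_*\|\le C\varepsilon .
\]
So $M_*$ is tame and satisfies the hypotheses of Lemma~\ref{trial}, with $X_*\approx H$. Up to
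negligible errors,
\[
\ip{X_*}\Zc=\ip{\Theta_*}\Zc=\ip G\Zc=\ip H\Zc=\|H\|_F^2+\beta h .
\]
The first and third steps use $\Zc_{ij}\prec\eta$ and $\Zc\one=0$. The second uses
Lemma~\ref{tame}(a), and the last uses Lemma~\ref{data}(c). Both $K$ and $xx^T/d$ are small.
Lemma~\ref{trial} therefore gives
\[
\cE(W)\le-\|H\|_F^2-2\beta h+O(n^{-c}\beta).
\]

Comparison with (\ref{caseii}) shows that $\Theta\approx H\approx\Theta_*$. Apply
Lemma~\ref{tame}(b) with $\Omega$ the support of $H$. We get $\|W-dH\|_1\le n^{1-c}d$, which
is the first claim. The second follows from $\|H-J/n\|\le n^{-c}$ and $d/n=(p+q)/2$. Taking
$S,S'$ to be the two communities shows that $W$ does not capture the topology.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(iii)]
Here $\Lambda=\kappa^2\ge n^c$, and $\beta$ is negligible. Take $v$ from Lemma~\ref{data}(e),
put $f=c_1\kappa$, and let
\[
M_*=\frac1n\Big(J+\frac f{1+f}vv^T\Big)_\off .
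\]
Then $\Theta_*=fvv^T/n$, with diagonal entries $f/n=O(d^{-2})$. By Lemma~\ref{data}(c,e),
$\ip{X_*}\Zt\ge f^2-O(f)$. Lemma~\ref{trial} gives $\cE(W)\le-f^2+O(n^{-c}\kappa^2)$. With
$b=\|\Theta\|_F$, inequality (\ref{lower}) implies
\begin{equation}\label{caseiii}
b^2+c_1^2\kappa^2/2\le2\ip\Theta\Zc .
\end{equation}
By (\ref{greenb}), it follows that $b\le C\kappa$.

Now use (\ref{greenT}) with $T=\varepsilon\kappa$, for a constant $\varepsilon>0$. The terms
before the last total at most $C\varepsilon\log(e+C/\varepsilon)\kappa^2+o(\kappa^2)$. For
small $\varepsilon$ this is less than $c_1^2\kappa^2/8$. By (\ref{caseiii}), some eigenpair
$(\mu,u)$ of $L(M)$ therefore satisfies
\[
\big(\kappa\mu\,e^{-2\varepsilon\kappa\mu}\big)\cdot\frac{u^TZu}\kappa\ge c .
\]
Both factors are bounded above by constants, so both are bounded below. Hence
$\mu\le C/\kappa$ and $u^TZu\ge c\kappa$. Lemma~\ref{data}(d) then forces
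$\|u\|_1\ge4c_2\sqrt n$ for a constant $c_2>0$.

Let $S=\{i:u_i\ge c_2/\sqrt n\}$ and $S'=\{i:u_i\le-c_2/\sqrt n\}$. Since $u\perp\one$, the
positive entries of $u$ sum to at least $2c_2\sqrt n$. Those in $S$ sum to at least
$c_2\sqrt n$, so $|S|\ge c_2^2n$ by Cauchy--Schwarz. The same holds for $S'$.

The vector $u$ on $U$ has an extension $\tilde u$ to $[n]$ with energy $d\mu/t_0$ in $W$.
Truncate $\frac12+\sqrt n\,\tilde u/(2c_2)$ to $[0,1]$. The result equals $1$ on $S$ and $0$
on $S'$, and its energy is at most $Cnd/\kappa=Cd^3N$. On the other hand
$\one_S^TP\one_{S'}\ge cnd$, so $W$ does not capture the topology. The same lower bound holds
for each $A^{(k)}$, because $\|A^{(k)}-P\|\prec\sqrt d$.
\end{proof}

\section{Discussion of our results}\label{discussion}

The recovery statement of \cite{meyer24} extends to the renormalized distance, for all
polynomial sample sizes, above degree $n^{1/3}$ and not below it. Below this degree, success
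at one sample size does not imply success at a larger one. In case (ii), the mean is
determined, up to a vanishing fraction of its weight, by the degree sequences of the sample.

The cause is the curvature of $R/(1+R)$ near zero, which produces the matrix $Z$. Our lower
bounds thus concern the extension proposed in \cite{meyer24}, and do not apply to the
unrenormalized distance on connected samples. The proof also suggests a remedy. The
truncated resistance $\min(R,1)$ is finite on disconnected networks and linear near zero, so
it produces neither $Z$ nor the term $xx^T/d$.

We have not treated the critical exponents, degrees $d=n^{o(1)}$, or minimization over
unweighted networks. We do not claim that the mean is unique; the theorem holds for every
minimizer.

\section{Additional proofs}\label{proofs}

\subsection{Proof of Lemma~\ref{data}}\label{proofdata}

\emph{Step 1: one network.} In Steps 1--3 we consider one sampled network $A$ and omit the
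superscript $(k)$. Put $\Delta=(L(P)-L(A))/d$, so that $\Delta_{ii}=-\xi_i/\sqrt d$. The matrix
$d\Delta$ is a sum of independent centered matrices of norm at most $2$, whose total variance
has norm at most $2d$. The matrix Bernstein inequality \cite{tropp12} gives
$\mathbb P(\|d\Delta\|\ge z)\le2n\exp(-z^2/(4d+4z/3))$. Together with the scalar Bernstein
inequality, this shows that
\[
\|\Delta\|\le d^{-1/2}\log n,\qquad\Big|\sum_i\xi_i\Big|\le\sqrt n\log n
\]
with probability $1-n^{-\omega(1)}$. Call $A$ \emph{typical} if these bounds hold. Replace
every atypical network by $P_\off$, for which $\Delta=0$ and $\xi=0$. With high probability
the sample is unchanged. The networks remain independent, and expectations of polynomially
bounded quantities change by $n^{-\omega(1)}$. Now $|\xi_i|\le\log n$ and
$\|A-P\|\prec\sqrt d$ always hold.

The law of $A$ is invariant under the permutations that preserve or exchange the communities.
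So an equivariant random vector with sum zero has expectation zero. An equivariant symmetric
matrix $B$ with $B\one=0$ has expectation of the form $a\Pi+a'\sigma\sigma^T/n$, whence
\begin{equation}\label{symmetry}
|\E B_{ij}|\le3\|\E B\|/n\qquad(i\ne j).
\end{equation}

Let $\Gamma=dL(A)^\dagger$ and
$\Gamma_P=dL(P)^\dagger=\Pi+\frac\theta{1-\theta}\sigma\sigma^T/n$. Both have bounded norm. The
resolvent identity gives
\[
\Gamma=\Gamma_P+\Delta+B,\qquad B=(\Gamma_P\Delta\Gamma_P-\Delta)+\Gamma_P\Delta\Gamma_P\Delta\Gamma .
\]
The first term of $B$ has the form $\sigma w^T+w\sigma^T$ with $\|w\|_2\le C\|\Delta\|/\sqrt n$.
Therefore
\begin{equation}\label{remainder}
\|B\|\le C\|\Delta\|,\quad\|B\|_F\le C\|\Delta\|(1+\|\Delta\|_F),\quad
|B_{ii}|\le C\|\Delta\|(n^{-1/2}+\|\Delta\|).
\end{equation}
It follows that
\[
\gamma_i:=\Gamma_{ii}=1-\xi_i/\sqrt d+O_\prec(1/d),\qquad
\|B\|_F\prec\sqrt n/d,\qquad\|\Gamma_\off\|_F\prec\sqrt{n/d},
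\]
and that $\Gamma_{ij}\prec d^{-1/2}$ for $i\ne j$. Finally,
$\Gamma=\int_0^\infty(e^{-\tau L(A)/d}-J/n)\,d\tau$. Each row of the integrand has $\ell_1$ norm
at most $\min\{2,\sqrt ne^{-c\tau}\}$. Thus $\sum_j|\Gamma_{ij}|\le C\log n$, and symmetry gives
$\E|\Gamma_{ij}|\prec1/n$ for $i\ne j$.

\medskip
\noindent\emph{Step 2: the noise.} Let $\Phi_{ij}=\psi(\gamma_i+\gamma_j)$ for all $i,j$. Write
\[
\Phi_{ij}=\phi+x_i+x_j-2Z_{ij},\qquad
\phi=\frac{\one^T\Phi\one}{n^2},\quad x=\frac{\Pi\Phi\one}n,\quad Z=-\frac12\Pi\Phi\Pi .
\]
Then $\phi=2+O_\prec(1/d)$ and $x_i=-\xi_i/\sqrt d+O_\prec(1/d)$. The identity
$\psi(r)=d-d\int_0^\infty e^{-\tau}e^{-\tau r/d}\,d\tau$ gives
\[
Z=\frac1{d^2}\int y_\tau y_\tau^T\,\pi(d\tau),\qquad
y_\tau=\sqrt d\;\Pi\Big(\frac d\tau e^{-\tau\gamma_i/d}\Big)_{i\le n},
\]
where $\pi$ is the probability measure with density $\tau^2e^{-\tau}/2$ on $(0,\infty)$. In
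particular, $Z$ is positive semidefinite. For $\gamma\geq0$, the function
$(d/\tau)e^{-\tau\gamma/d}$ is $1$-Lipschitz in $\gamma$, with derivative $-1+O(\tau\gamma/d)$.
Hence
\begin{equation}\label{yxi}
\|y_\tau-\xi\|_\infty\prec(1+\tau)d^{-1/2},\qquad d^2Z_{ij}=\xi_i\xi_j+O_\prec(d^{-1/2}).
\end{equation}
By symmetry, $\E x=\E y_\tau=0$.

\medskip
\noindent\emph{Step 3: a covariance bound.} We claim that, uniformly in $\tau$ and $v$,
\begin{equation}\label{covariance}
\E\ip{y_\tau}v^2\le C\|v\|_2^2,\qquad\E\ip\xi v^2\le C\|v\|_2^2 .
\end{equation}
The second bound follows from the independence of the edges. For the first we may assume
$v\perp\one$. For a pair $e$, let $z_e$ be its signed incidence vector and let $\Gamma^e$ be
the value of $\Gamma$ when the edge $e$ is absent. Suppose that the networks with and without
$e$ are both typical. By the Sherman--Morrison formula, adding $e$ changes $\gamma_i$ by at
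most $(\Gamma^ez_e)_i^2/d$. By Cauchy--Schwarz, the squared change in $\ip{y_\tau}v$ is at
most $(C/d)\sum_iv_i^2(\Gamma^ez_e)_i^2$. The atypical cases contribute
$n^{-\omega(1)}\|v\|_2^2$ in expectation. Moreover,
$(1-P_e)\E(\Gamma^ez_e)_i^2\le\E(\Gamma z_e)_i^2$. The Efron--Stein inequality now gives
\[
\E\ip{y_\tau}v^2\le\frac{Cp}d\sum_iv_i^2\,\E\sum_e(\Gamma z_e)_i^2+n^{-\omega(1)}\|v\|_2^2 .
\]
Since $\sum_e(\Gamma z_e)_i^2=n(\Gamma^2)_{ii}\le Cn$, the claim follows. It implies
$\|\E Z\|\le Cd^{-2}$.

\medskip
\noindent\emph{Step 4: parts (a), (b) and (c).} For one network and $i\ne j$, we have
$s_{ij}=\Phi_{ij}-2\Gamma_{ij}+O(|\Gamma_{ij}|/d)$. Thus
\[
s_{ij}=\phi+\frac2n+x_i+x_j-2\Big(Z+\frac\theta{1-\theta}\frac{\sigma\sigma^T}n+\Delta\Big)_{ij}+F_{ij},
\qquad F_{ij}=-2B_{ij}+O(|\Gamma_{ij}|/d).
\]
Set $F_{ii}=0$. Step 1 and (\ref{symmetry}) give $\|F\|_F^2\prec n/d^2$ and
$\E F_{ij}\prec1/(n\sqrt d)$. By independence, the sample average $\bar F$ satisfies
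\[
\E\|\bar F\|_F^2\prec\frac1d+\frac n{d^2N}=\frac\alpha d .
\]
So $\bar F$ is small. By (\ref{symmetry}), $(\E Z)_\off$ is small as well.

From now on $\phi$, $x$ and $Z$ denote the sample averages. These are the $x$ and $Z$ of the
lemma. Hoeffding's inequality and a union bound give
\[
x_i\prec(dN)^{-1/2},\qquad x_i-\bar\Delta_{ii}\prec\frac1{d\sqrt N}.
\]
Define $t_0$ and $t_i$ by $\psi(2t_0)=\phi+2/n$ and $\psi(t_0+t_i)=\psi(2t_0)+x_i$. Then
$t_0-1\prec1/d$ and $t_i-t_0=(1+O(1/d))x_i$. Since $\psi''=-(2/d)(1+O(1/d))$ on bounded
intervals,
\[
\psi(t_i+t_j)=\phi+\frac2n+x_i+x_j-\frac2d\big(1+O(1/d)\big)x_ix_j .
\]
The error term here has Frobenius norm $O_\prec(\kappa/d)$. This proves
$Y\approx(K+\Zt)_\off$. Both $\bar s_{ij}$ and $\psi(t_i+t_j)$ equal $2+O_\prec(d^{-1/2})$,
which completes (a).

Before the replacement in Step 1, $\E\|\bar\Delta\|_F^2\le2n/(dN)$. Hence
$\|K\|_F^2\prec\alpha$. Applying (\ref{remainder}) to $\bar\Delta$ gives
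$\Theta[\hP/d]\approx K$. Also $\sum_i(D_{ii}-K_{ii})^2\prec\kappa+1/n\le2\alpha/d$. This
proves (b).

By (\ref{yxi}) and Hoeffding's inequality, $\Zc_{ij}\prec\eta$ and
$\Zc_{ij}-\eta(g_{ij}-\E g_{ij})\prec\eta d^{-1/2}$. For $i\ne j$ we have
$\E\xi_i\xi_j=O(1/n)$, so $\E g_{ij}=O(\sqrt N/n)=O(1/(\beta d^2))$. This proves (c).

\medskip
\noindent\emph{Step 5: part (d).} Let $\|B\|_{(\ell)}$ be the largest operator norm of a
principal submatrix of $B$ of order at most $\ell$. We treat $\xi$ and $y_\tau-\xi$ separately.

In the original sample, split $\xi_i^{(k)}$ into the contributions of the neighbors $j>i$ and
$j<i$. Each of the two resulting $n\times N$ arrays has independent centered entries. By
Bernstein's inequality, truncating the entries at $\sqrt d$ makes them uniformly
sub-Gaussian. With high probability the truncation changes nothing, and it shifts the means
by $n^{-\omega(1)}$. An $\ell\times N$ matrix with independent, centered, uniformly
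sub-Gaussian entries has norm at most $C(\sqrt\ell+\sqrt N+z)$ with probability at least
$1-2e^{-z^2}$ \cite[Theorem~4.4.5]{vershynin18}. Take $z^2=3\ell\log(en/\ell)$ and a union bound
over the sets of rows. For all $\ell$, we get
\[
\Big\|\sum_k\xi^{(k)}\xi^{(k)T}\Big\|_{(\ell)}\le C\big(N+\ell\log(en/\ell)\big).
\]

Next we use an inequality of Rudelson and Vershynin \cite{rudelson08}; see also
\cite[Lemma~12.36]{foucart13}. If $z_1,\dots,z_N\in\mathbb R^n$ are fixed vectors with
$\|z_k\|_\infty\le a$, and the $\epsilon_k$ are independent uniform signs, then
\[
\E\Big\|\sum_k\epsilon_kz_kz_k^T\Big\|_{(\ell)}
\le Ca\sqrt\ell\,\log^2(n+N)\Big\|\sum_kz_kz_k^T\Big\|_{(\ell)}^{1/2}.
\]
Take $z_k=y_\tau^{(k)}-\xi^{(k)}$ and let $m=\E\|\sum_kz_kz_k^T\|_{(\ell)}$. Symmetrization,
(\ref{yxi}) and (\ref{covariance}) give $m\le CN+n^{o(1)}(1+\tau)\sqrt{\ell m/d}$. Hence
$m\prec N+(1+\tau)^2\ell/d$. Integrate against $\pi$ and apply Markov's inequality to each
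dyadic $\ell$. Combining the two parts, we find that with high probability, for all $\ell$,
\[
\|Z\|_{(\ell)}\le\frac{n^{o(1)}}{d^2}+\frac{C\kappa}n\,\ell\log\frac{en}\ell .
\]
We finish with the usual block decomposition of compressed sensing. Given $v$, put
$\ell=\lceil\|v\|_1^2/\|v\|_2^2\rceil$, and split $v$ into blocks of $\ell$ coordinates in
decreasing order of magnitude. The Euclidean norms of the blocks sum to at most
$\|v\|_2+\|v\|_1/\sqrt\ell\le2\|v\|_2$. As $Z$ is positive semidefinite,
$v^TZv\le4\|Z\|_{(\ell)}\|v\|_2^2$. This proves (d).

\medskip
\noindent\emph{Step 6: part (e).} Put $w=\xi^{(1)}-\xi^{(2)}$. Choose
$(v_{2l-1},v_{2l})=\pm(1,-1)$ so that $\ip wv=\sum_{l\le n/2}|w_{2l-1}-w_{2l}|$. This sum has
mean at least $cn$ by the central limit theorem. One edge changes it by at most $2/\sqrt d$,
so its variance is $O(n)$ by Efron--Stein. Thus $\ip wv\ge cn$ with high probability.

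Let $y^{(k)}=\int y_\tau^{(k)}\pi(d\tau)$, with sample average $\bar y$. By (\ref{yxi}),
$\ip{y^{(1)}-y^{(2)}}v\ge cn$. Jensen's inequality gives
\[
d^2\,v^TZv\ge\frac1N\sum_k\ip{y^{(k)}}v^2\ge\ip{\bar y}v^2+\frac{\ip{y^{(1)}-y^{(2)}}v^2}{2N}.
\]
The vectors $y^{(k)}+\sqrt d\,x^{(k)}$ are centered, with entries $O_\prec(d^{-1/2})$. By
Hoeffding's inequality, $\|\bar y+\sqrt d\,x\|_\infty\prec(dN)^{-1/2}$. Therefore
$\ip{\bar y}v^2=d\ip xv^2+O_\prec(n^2/(N\sqrt d))$. We conclude that
$v^T(Z-xx^T/d)v\ge cn^2/(d^2N)=c\kappa n$. \qed

\subsection{Proof of Lemma~\ref{green}}\label{proofgreen}

Let $L=L(M)$. On $\mathbb R^U$ define
\[
Q=2(I+L)^{-1}-I-J/|U|,\qquad B_\tau=e^{-\tau L}Q .
\]
The matrices $(I+L)^{-1}$ and $e^{-\tau L}$ are doubly stochastic, because the weights are
nonnegative. So the columns of $Q$ and $B_\tau$ have $\ell_1$ norm at most $4$. For any
symmetric $B$ with this property, Lemma~\ref{data}(d) applied to the columns $B_i$, followed
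by Jensen's inequality, gives
\begin{equation}\label{columns}
\ip{B^2}Z\le\frac{\|B\|_F^2}d+\frac{C\kappa}n\sum_{i=1}^n\log(e+n\|B_i\|_2^2)
\le\frac{\|B\|_F^2}d+C\kappa\log(e+\|B\|_F^2).
\end{equation}

Both $\Theta$ and $Q$ annihilate $\one_U$. On an eigenvector of $L$ with eigenvalue $\mu>0$,
they act by $f=(1-\mu)/\mu$ and $\chi=(1-\mu)/(1+\mu)$. The identity
$f=2\chi+\chi^2+\chi^2/\mu$ reads
\begin{equation}\label{heat}
\Theta=2Q+Q^2+2\int_0^\infty B_\tau^2\,d\tau .
\end{equation}
Since $\chi=f\mu/(1+\mu)$ and $\sum f^2=b^2$, we have
\[
\|Q\|_F^2\le b^2,\qquad2\int_0^\infty\|B_\tau\|_F^2\,d\tau\le b^2,\qquad
\|B_\tau\|_F^2\le b^2/\tau^2 .
\]

The first term of (\ref{heat}) contributes at most $8n\max|\Zc_{ij}|\prec\beta$ to
$|\ip\Theta\Zc|$. The other terms are positive semidefinite with total trace at most $2b^2$.
For them we may replace $\Zc$ by $Z$ at a cost $Cb^2/d^2$. Apply (\ref{columns}) to $Q$, and
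to $B_\tau$ for $\tau\le T$, using
$\int_0^T\log(e+b^2/\tau^2)\,d\tau\le CT\log(e+b/T)$. The remaining part is
\[
2\int_T^\infty\ip{B_\tau^2}Z\,d\tau=\sum_{(\mu,u)}\frac{\chi^2}\mu e^{-2T\mu}u^TZu
\le b^2\max_{(\mu,u)}\mu e^{-2T\mu}u^TZu ,
\]
where the sum runs over an orthonormal eigenbasis. This proves (\ref{greenT}). The last
expression is at most $b^2\|Z\|/T$, so the choice $T=1+b$ gives (\ref{greenb}). It also gives
\begin{equation}\label{positivepart}
\Big\langle Q^2+2\int_0^\infty B_\tau^2\,d\tau,\;Z\Big\rangle\le C\kappa(1+b)+C(1+b^2)/d ,
\end{equation}
which we use next. \qed

\subsection{Proof of Lemma~\ref{tame}}\label{prooftame}

We keep the notation of Section~\ref{proofgreen}, and put $m_i=L_{ii}$. Tameness gives
$L^\dagger_{ii}\ge1/2$ and $\sum_jM_{ij}^2\le2m_i/d$. The $i$th diagonal entry of
$LL^\dagger=\Pi$ yields
\[
\frac{m_i}2\le m_iL^\dagger_{ii}\le1+\sum_jM_{ij}\Theta_{ij}\le1+\sqrt{2m_i/d}\,\|\Theta_i\|_2 .
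\]
Hence $m_i\le4+8\|\Theta_i\|_2^2/d$. Let $B=(L-8I)_+$ be the spectral positive part. Since
$L\preceq2\diag(m_i)$, monotonicity of eigenvalues gives
\[
\tr B\le16b^2/d\prec\Lambda/d .
\]
The function $z\mapsto\min(1/z,8)$ is $64$-Lipschitz on $(0,\infty)$. A Lipschitz function of
a symmetric matrix is Lipschitz in Frobenius norm, with the same constant. Apply this on
$\one^\perp$ to $L^\dagger$ and $L(M_*)^\dagger$, where $M_*$ is any connected network with row
sums at most $2$. As $\|L(M_*)\|\le4$, we obtain
\begin{equation}\label{invert}
L-L(M_*)=B+F,\qquad\|F\|_F\le64\|\Theta-\Theta[M_*]\|_F .
\end{equation}

(a) Taking $M_*=(J/n)_\off$ in (\ref{invert}) gives
$\sum_i|m_i-1|\le1+\tr B+64b\sqrt n\prec n/\sqrt d$. On $\one^\perp$, the eigenvalues of $V$ are
\[
f-(1-\mu)=\mu f^2=\chi^2/\mu+2\chi^2+\mu\chi^2\ge0 .
\]
Since $\mu f^2\le8f^2+(\mu-8)_+$, we have $\tr V\prec\Lambda$. The terms $\chi^2/\mu+2\chi^2$
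are controlled by (\ref{positivepart}). For the term $\mu\chi^2$, use $L\preceq2\diag(m_i)$,
$\|Q_i\|_2\le1$ and Lemma~\ref{data}(d):
\[
\ip{QLQ}Z\le2\sum_im_iQ_i^TZQ_i
\le2\sum_i\Big(4+\frac{8\|\Theta_i\|_2^2}d\Big)\Big(\frac{\|Q_i\|_2^2}d+\frac{C\kappa\log n}n\Big)
\prec\frac\Lambda d+\kappa .
\]
Replacing $Z$ by $\Zc$ costs at most $Cd^{-2}\tr V$. This proves (a).

(b) Now $F$ is small. At most $O_\prec(n/\sqrt d)$ vertices have $B_{ii}>\Lambda/(n\sqrt d)$.
The pairs that meet them carry weight $O_\prec(n/\sqrt d)$ in $M_*$. For all other pairs
$|B_{ij}|\le\Lambda/(n\sqrt d)$, because $B$ is positive semidefinite. By (\ref{invert}),
\[
\sum_{i,j}\big((M_*)_{ij}-M_{ij}\big)_+
\le O(n^{1-c})+\frac{|\Omega|\Lambda}{n\sqrt d}+\sqrt{|\Omega|}\,\|F\|_F=O(n^{1-c}).
\]
The total weights of $M$ and $M_*$ differ by $\tr B+\tr F=O(n^{1-c})$, since
$|\tr F|\le\sqrt n\|F\|_F$ and $\Lambda\prec n/d$. These two bounds prove (b). \qed

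\subsection{Proof of Lemma~\ref{geom}}\label{proofgeom}

In case (ii), $N\ge n^c$ and $n^c\le\beta\le n$. Put $\Psi(z)=\E(\zeta-z)_+$. For $z\ge0$, the
standard Gaussian tail estimates give
\[
\Psi(z)\le e^{-z^2/2},\qquad-\Psi'(z)=\mathbb P(\zeta>z)\le C(1+z)\Psi(z).
\]
Hence $h\to\infty$, $h\le\sqrt{2\log n}$, and $\Psi(h\pm n^{-c})=(1+O_\prec(n^{-c}))/\beta$.

We use the modified sample of Section~\ref{proofdata}, in which $|\xi_i|\le\log n$. Fix $\ell$
and distinct pairs $e_1,\dots,e_\ell$. For one network, the vector of the products
$\xi_i\xi_j$ over these pairs has mean $O(1/n)$ and covariance $I+O(n^{-c})$. To check the
covariance, we may use the unmodified network. Omit from each $\xi_i$ the $O(1)$ centered
edge variables that join two endpoints of the pairs. This changes $\xi_i$ by $O(d^{-1/2})$.
The new variables are independent and centered, with variance $1+O(p)$ and bounded moments.
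Their products over distinct pairs are uncorrelated.

We use Zaitsev's theorem \cite{zaitsev87} in its coupling form. Consider a sum of independent
centered vectors in $\mathbb R^\ell$, each of norm at most $a$. For each $z>0$, it can be
coupled with a centered Gaussian vector of the same covariance so that the two differ by more
than $z$ with probability at most $C_\ell\exp(-z/(C_\ell a))$. Take $a=O(N^{-1/2}\log^2n)$ and
$z=N^{-1/4}$, and recall that $\E g_{ij}=O(d^{-2})$. We obtain independent standard normal
variables $\zeta_1,\dots,\zeta_\ell$ with
\[
\mathbb P\Big(\max_l|g_{e_l}-\zeta_l|>n^{-c}\Big)=n^{-\omega(1)} .
\]
The $g_{ij}$ are polynomially bounded, so the exceptional event contributes $n^{-\omega(1)}$
to any fixed moment. Since $\eta/\beta=1/n$, it follows that
\begin{equation}\label{moments}
\E\prod_{l=1}^\ell H_{e_l}=\big(1+O(n^{-c})\big)n^{-\ell}.
\end{equation}
It also follows that $\mathbb P(H_{ij}>0)\prec1/\beta$, and that $\max H_{ij}\le\eta\log n$
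with probability $1-n^{-\omega(1)}$. This gives the claims on the entries and the support.

Fix an integer $m\ge2$ with $n\eta^m\le1/n$, and expand $\E\tr(H-J/n)^{2m}$ over closed walks.
A walk with $2m$ distinct vertices has distinct edges. When its product is expanded with
(\ref{moments}), the main terms cancel and leave $O(n^{-2m-c})$. These walks contribute
$O(n^{-c})$ in total.

Consider the walks with $v<2m$ vertices and $\ell$ distinct edges other than loops. Each
entry of $H-J/n$ is $O_\prec(\eta)$. By (\ref{moments}), these walks contribute
$O_\prec(n^{v-\ell}\eta^{2m-\ell})$. If $\ell>v$, this is $O_\prec(1/n)$. If $\ell=v$, it is
$O_\prec(\eta)$. If $\ell=v-1$, the edges form a tree and each is traversed at least twice.
Then $\ell\le m$, and the contribution is $O_\prec(n\eta^m)$. Thus
$\E\tr(H-J/n)^{2m}=O(n^{-c})$, and Markov's inequality completes the proof. \qed

\end{document}
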